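# Decentralized Federated Learning with Bursty Packet Loss: The Critical Learning Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Soft-DSGD, proposed by Ye, Liang and Li, trains a model over lossy links by averaging the packets that arrive and substituting local values for the others. Its analysis draws the losses afresh in every round, but wireless links have memory. We ask whether memory alone can make training diverge when the links are symmetric and independent and all packets are statistically identical. It can. For $L$-smooth quadratic losses with condition number $\chi$, we prove that the largest safe learning rate is $(4+o(1))/(SL\sqrt\chi)$ as $\chi\to\infty$, where $S$ is an explicit functional of the channel. On every connected network with a lossy link, arbitrarily weak burstiness makes $S$ positive. Two parameters in two packets already show the effect. A matching convergence theorem for all smooth strongly convex losses shows that memory raises the worst-case number of rounds from order $\chi$ to order $\chi^{3/2}$. A random cyclic shift of the packet order in each round restores order $\chi$.

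## I. Introduction

In decentralized federated learning, devices alternate local gradient steps with averaging over device-to-device links [2], [3]. A model occupies many packets, and retransmitting every lost one is expensive. Ye, Liang and Li [1] therefore proposed Soft-DSGD, in which a receiver fills the gaps in a message with its own parameters. They proved convergence for learning rates up to a network-dependent multiple of $1/L$, where $L$ is the smoothness constant.

Learning from incomplete messages has also been studied for parameter servers [4], fragmented models [5], sampled coordinates [6] and asynchronous wireless networks [7]. The usual model in this literature draws a new communication pattern in each round. Yet a faded link tends to stay faded, as in Gilbert's classical model [8].

Markovian randomness is well understood in neighbouring problems. There are convergence guarantees for Markovian data sampling [9], coordinate descent [10] and, recently, gradient sparsification at a server [11]. General stability bounds for linear recursions with Markovian noise [12] ask for a learning rate of order at most $\mu/L^2$, where $\mu$ is the strong convexity constant. These are sufficient conditions. Known divergence examples for coordinate-wise methods use an adversarial schedule [13] or masks that depend on the gradient [14].

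This leaves a basic question about Soft-DSGD. *If the channel ignores the data and treats all packets alike, can burstiness alone destabilize training, and at what learning rate?* One might expect that it cannot. Partial reception without memory is stable for all learning rates up to $2/(L+\mu)$, and so is arbitrarily bursty loss of whole messages.

We show that the two together are unstable, and we locate the transition.

- For quadratic losses, the critical learning rate is $(4+o(1))/(SL\sqrt\chi)$, where $\chi=L/\mu$. Below it, every problem of every dimension converges. Above it, some problem diverges exponentially, although all devices share a minimizer and use exact gradients.
- For all smooth strongly convex losses with stochastic gradients, a learning rate of order $1/(L\sqrt\chi)$ is safe. This exceeds the scale $\mu/L^2$ by a factor $\sqrt\chi$, and the order is optimal.
- For weakly bursty links, $S$ is determined by the matrices $\overline W$ and $\overline{W^2}$ of [1]. It is positive on every connected network with a lossy link.

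We are not aware of an earlier divergence result of this kind. The proofs borrow three ideas: absolute probability sequences [15], conditioning on the state one mixing time earlier [12], and Herman's subharmonicity method for Lyapunov exponents [16]. Markovian noise is known to create a correction of the order of the learning rate [17]. Here that correction has a packet structure, which changes the stability region.

Section II states the optimization problem, and Section III describes the channel and the algorithm. Section IV gives the main results, Section V evaluates the threshold, and Section VI concludes. Proofs are in the Appendix.

## II. Decentralized Optimization

### A. Problem Setting

There are $N\ge2$ devices. Device $i$ has a loss $f_i:\mathbb R^d\to\mathbb R$ and holds a model $x_{i,t}$ in round $t$. It computes a stochastic gradient $g_{i,t}$, takes a step with a constant learning rate $\gamma$, and averages with its neighbours. Unless stated otherwise, all devices start from the same model $x_0$.

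A *quadratic problem* has exact gradients and losses
$$f_i(x)=\tfrac12x^TH_ix,\qquad \mu I\preceq H_i\preceq LI .$$
All of its losses are minimized at the origin.

### B. Notation

A model consists of $K$ packets of $b$ parameters each, so $d=Kb$. A superscript $l$ selects packet $l$. For a $d\times d$ matrix $H$, the matrix $\mathcal D(H)$ keeps the $K$ diagonal $b\times b$ blocks and sets the others to zero.

We stack the models into $X_t$ and the gradients into $g_t$, with one row per device and $\|X_t\|^2=\sum_i\|x_{i,t}\|^2$. The average model is $\bar x_t$, and the disagreement is
$$\delta_t=\Big(\sum_i\|x_{i,t}-\bar x_t\|^2\Big)^{1/2}.$$
Other matrix norms are operator norms, and $\langle u,v\rangle=u^*v$. We write $J=\mathbf 1\mathbf 1^T/N$.

## III. Soft-DSGD over Channels with Memory

### A. Bursty Packet Loss

Each round offers $K$ slots, for example $K$ frequency bands, and packet $l$ is sent in slot $l$. The slot has a state $\omega^l_t$, which determines the indicators $m^l_{j\to i,t}$ that device $i$ receives the packet of device $j$.

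Our main example is the *Gilbert channel* with a symmetric reliability matrix $P=[p_{ij}]$ and correlation $\lambda\in[0,1)$. In each round, every indicator independently keeps its value with probability $\lambda$. Otherwise it is redrawn from Bernoulli$(p_{ij})$.

For every $\lambda$, the links are independent and have the fixed symmetric reliabilities assumed in [1]. The case $\lambda=0$, $b=1$ is the channel simulated there.

### B. Algorithm

Let $W=[w_{ij}]$ be the mixing weights. Filling lost packets with local values gives the row-stochastic matrices
$$A^l_t[i,j]=w_{ij}m^l_{j\to i,t}\quad(j\ne i),\qquad A_t^l[i,i]=1-\sum_{j\ne i}A_t^l[i,j].$$
Soft-DSGD is the recursion
$$X^l_{t+1}=A^l_t\,(X^l_t-\gamma g^l_t),\qquad l=1,\dots,K. \tag{1}$$

**Random rotation.** In this variant, each sender draws a fresh uniform shift in every round and sends packet $l$ in slot $l+\text{shift}\pmod K$. This is a minimal form of the per-round regrouping that [1] mentions to justify its simulations.

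## IV. Convergence Analysis

### A. Assumptions

**Assumptions on functions.** Each $f_i$ is $L$-smooth and $\mu$-strongly convex. Stochastic gradients are unbiased and have variance at most $\sigma^2$. They use fresh mini-batches that are independent of the channel.

**Assumptions on communication networks.**

- The processes $(\omega_t^l)_t$, $l=1,\dots,K$, are independent copies of a stationary, irreducible, aperiodic, finite Markov chain.
- $W$ is row-stochastic with a positive diagonal, and $\overline W=\mathbb EA^l_t$ is irreducible.

By *the channel* we mean this chain together with $W$. Positive constants $c,C$ may change from line to line. Unless stated otherwise they depend only on the channel, and in particular not on $K$ or $b$.

### B. Soft Consensus and the Memory Matrix

Consider one packet and drop its superscript. Let $\Phi_{t,r}=A_{t-1}\cdots A_r$. The symbols $\mathbb E_s$ and $\mathrm{Cov}_s$ denote conditioning on everything before round $s$.

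**Lemma 1.** *Almost surely, $\Phi_{t,r}\to\mathbf 1\pi_r^T$ as $t\to\infty$, where $\pi_r$ is a probability vector with $\pi_r^T=\pi_{r+1}^TA_r$. All entries of $\bar\pi=\mathbb E\pi_r$ are positive. There is $\theta\in(0,1)$ such that, for $s\le r\le t$:*

*(a) $\mathbb E_s\|\Phi_{t,r}-\mathbf 1\pi_r^T\|^2\le C\theta^{2(t-r)}$;*

*(b) $|\mathbb E_sY-\mathbb EY|\le C\theta^{r-s}$ for every function $Y$ of $\omega_r,\omega_{r+1},\dots$ with $|Y|\le1$;*

*(c) $|\mathrm{Cov}_s(\pi_t[j],\Phi_{t,r}[j,k])|\le C\theta^{t-r}$, and the same holds without conditioning.*

We define the *memory matrix* $\Sigma$ and the constant $S=S_b$ by
$$\Sigma_{jk}=\sum_{m\ge1}\mathrm{Cov}\big(\pi_0[j],\,\Phi_{0,-m}[j,k]\big), \tag{2}$$
$$S_b^2=\max_{u_j\in\mathbb R^b,\ \|u_j\|\le1}\ \sum_{k}\frac1{\bar\pi_k}\Big\|\sum_j\Sigma_{jk}u_j\Big\|^2 . \tag{3}$$
The entry $\Sigma_{jk}$ correlates the future influence of device $j$ with what it has absorbed from device $k$. The rows of $\Sigma$ sum to zero, and $\Sigma=0$ for a memoryless channel.

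For matrices $H_1,\dots,H_N$, put
$$M=\sum_k\bar\pi_kH_k-\gamma\sum_{j,k}\Sigma_{jk}\mathcal D(H_j)H_k, \tag{4}$$
$$G(u)^2=\sum_k\big(\|H_ku\|^2+\|H_k^*u\|^2\big).$$
The next lemma identifies $M$ as the effective drift. It allows complex matrices because the divergence proof needs them.

**Lemma 2.** *For every $\epsilon>0$ there is $\gamma_0>0$, depending only on $\epsilon$ and the channel, with the following property. Let $\mathbb K$ be $\mathbb R$ or $\mathbb C$. Run (1) over $\mathbb K$ from any $X_0$, with $\gamma\le\gamma_0$ and $g_{k,t}=H_kx_{k,t}$, where $\|H_k\|\le2$. Suppose that $|\beta|\le1$ and*
$$\mathrm{Re}\langle u,Mu\rangle\ge\beta\|u\|^2+\epsilon\,G(u)^2\quad\text{for all }u\in\mathbb K^d. \tag{5}$$
*Then*
$$\mathbb E\|X_t\|^2\le C\log(1/\gamma)\,e^{-2\gamma t(\beta-\epsilon|\beta|-\epsilon\gamma^2)}\|X_0\|^2 .$$

**Remark 1.** The second term of (4) distorts each gradient by a relative amount of order $\gamma L$, differently in each packet. The gradient of an ill-conditioned loss can be within an angle of order $\chi^{-1/2}$ of being orthogonal to the error. This suggests a transition at $\gamma L\asymp\chi^{-1/2}$.

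### C. The Critical Learning Rate

To construct divergent problems, we perturb losses that share a flat direction. Let $y$ be a real unit vector. Let $H_k^0$ be real symmetric matrices with $H_k^0y=0$ and with spectrum in $[h,1]$ on $y^\perp$, where $h>0$. Define
$$v_k=\frac{I-yy^T}{2\bar\pi_k}\sum_j\Sigma_{jk}\mathcal D(H_j^0)y,$$
$$\Gamma=\sum_k\bar\pi_kv_k^TH_k^0v_k,\qquad e=\sum_k\bar\pi_kH_k^0v_k .$$
We say that a run *diverges exponentially* if $\lim_t t^{-1}\log\|X_t\|>0$.

**Lemma 3.** *For every $\epsilon\in(0,\frac12)$ there is $\iota>0$, depending only on $\epsilon$, with the following property. Suppose that $\Gamma>0$ and $\|e\|^2\le\iota h\Gamma$. Then, for every sufficiently small $\gamma$, there are real symmetric matrices $H_k$ with spectrum in $[(1-\epsilon)^2\Gamma\gamma^2,\,1+\epsilon]$ for which the run from $x_0=y$ diverges exponentially with probability at least $1-\epsilon$. From Lebesgue-almost every $X_0$, it does so with probability one.*

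Lemmas 2 and 3 give the main result.

**Theorem 1 (Critical learning rate).** *Suppose that $\Sigma\ne0$, and fix $b$ and $\varepsilon\in(0,1)$. There are $\chi_0,K_0,C_0$, depending only on the channel, $b$ and $\varepsilon$, such that the following hold for $\chi\ge\chi_0$.*

*(a) If $\displaystyle\gamma\le(1-\varepsilon)\frac{4}{S_bL\sqrt\chi}$, then for every $K$ and every quadratic problem,*
$$\mathbb E\|X_t\|^2\le C\log\frac1{\gamma L}\;e^{-\varepsilon\gamma\mu t/2}\,\|X_0\|^2 .$$

*(b) If $\displaystyle\gamma\ge(1+\varepsilon)\frac{4}{S_bL\sqrt\chi}$ and $K\ge K_0$, then some quadratic problem diverges exponentially. It does so with probability at least $1-\varepsilon$ from a common initial model, and with probability one from almost every $X_0$.*

*(c) If $\gamma\ge C_0/(L\sqrt\chi)$, the conclusion of (b) holds for every $K\ge2$, for a problem that couples only two parameters.*

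**Remark 2.** Problem (3) maximizes a positive semidefinite quadratic form. For $b=1$ the maximum is over signs, and for $b\ge N$ it is the semidefinite relaxation of that problem. Nesterov's bound [18] therefore gives $S_1\le S_b\le1.26\,S_1$, so the packet size hardly moves the threshold.

**Remark 3.** Drawing a common random grouping once, before training, does not remove the instability. The two parameters in (c) land in different packets with probability at least $1-1/K$.

### D. Convergence for General Losses

The order $1/(L\sqrt\chi)$ is safe beyond quadratics.

**Theorem 2.** *Let $x^*$ minimize $\sum_i\bar\pi_if_i$, and let $\zeta=\max_i\|\nabla f_i(x^*)\|$. If $\gamma\le c/(L\sqrt\chi)$, then*
$$\sum_i\mathbb E\|x_{i,t}-x^*\|^2\le C\Big(1-\frac{\gamma\mu}4\Big)^t\|x_0-x^*\|^2+C\Big(\frac\gamma\mu+\gamma^2\chi^2\Big)(\sigma^2+\zeta^2).$$

The following elementary bound shows that both memory and partial reception are needed for the instability.

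**Theorem 3.** *Suppose that the channel is memoryless, or that $K=1$, or that random rotation is used. In the last two cases the loss pattern may be any sequence fixed in advance. Let $x^*$ be any point, and let $\zeta=\max_i\|\nabla f_i(x^*)\|$. If $\gamma\le2/(L+\mu)$, then*
$$\max_i\mathbb E\|x_{i,t}-x^*\|^2\le(1-\gamma\mu)^t\|x_0-x^*\|^2+\frac{\zeta^2}{\mu^2}+\frac{\gamma\sigma^2}\mu .$$

**Corollary.** *Consider losses with a common minimizer and exact gradients, and choose $\gamma$ optimally given $\mu$, $L$ and the channel. If $\Sigma\ne0$ and $K\ge2$, the worst-case asymptotic contraction factor of the mean-square error is $1-\Theta(\chi^{-3/2})$ per round as $\chi\to\infty$. In the three cases of Theorem 3 it is $1-\Theta(\chi^{-1})$.*

**Relation to the original guarantee.** Theorem 1 does not contradict [1]. The proof there takes a fresh expectation over the losses in each round. It also assumes uniformly bounded gradient dissimilarity, which excludes quadratics with different Hessians. Theorem 3 shows that such quadratics are harmless on a memoryless channel.

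## V. Examples

### A. Weak Burstiness on Any Network

Let $W$ be symmetric, and let $R$ be the graph Laplacian with edge weights $w_{ij}^2p_{ij}(1-p_{ij})$. In the notation of [1], $2R=\overline{W^2}-\overline W^{\,2}$, where $\overline{W^2}=\mathbb E[A_t^TA_t]$.

**Proposition 1.** *For the Gilbert channel, as $\lambda\to0$,*
$$\Sigma=\frac\lambda N\,R\,(I-\overline W)^{+}+O(\lambda^2),$$
*where $+$ denotes the pseudoinverse. If some link has $w_{ij}>0$ and $0<p_{ij}<1$, then $\Sigma\neq0$ for all but finitely many $\lambda\in(0,1)$.*

In particular, Theorem 1 applies for every sufficiently small $\lambda>0$. On such a channel, no learning rate is safe for all $L$-smooth convex losses.

### B. Two Devices

**Proposition 2.** *For the Gilbert channel with $N=2$, $W=J$ and $p_{12}=\frac12$, and for every $b$,*
$$S_b=\frac{\lambda(2+\lambda)}{(1-\lambda)(2-\lambda)(4+\lambda-\lambda^2)} .$$

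At $\lambda=0.9$, the critical learning rate is asymptotically about $0.69/(L\sqrt\chi)$, against $2/L$ at $\lambda=0$. Both channels deliver half of the packets. As $\lambda\to1$, the constant $4/S_b$ behaves like $\frac{16}3(1-\lambda)$, so it is inversely proportional to the mean burst length.

## VI. Conclusion and Future Work

Channel memory and partial reception together reduce the safe learning rate of Soft-DSGD by a factor of order $\sqrt\chi$. The reliability matrix does not reveal this effect. The memory matrix determines it, and a random shift of the packet order removes it.

The exact constant is proved for quadratics and is asymptotic in $\chi$. For general losses only the order is determined. It also remains open whether the exceptional set in Proposition 1 is always empty, and how often the effect occurs in practical training.

## Appendix

### A. Proof of Lemma 1

From any state, the chain has a path of positive probability and fixed length $m$ that tours all states $N-1$ times in succession. Every $A_t$ has a positive diagonal, so the product over one tour is positive wherever $\overline W$ is. The product over the whole path is therefore entrywise positive.

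Thus, given the past, each block of $m$ rounds has probability at least $c$ of shrinking the range of every vector by a factor $1-c$. A stochastic matrix never raises the maximum of a vector or lowers its minimum. Applying this to the columns of $\Phi_{t,r}$ proves convergence and (a).

The identity for $\pi_r$ follows from $\Phi_{t,r}=\Phi_{t,r+1}A_r$. Since $\pi_r^T=\pi_{r+m}^T\Phi_{r+m,r}$ is positive with positive probability, $\bar\pi$ is positive.

Part (b) is geometric mixing of the chain. For (c), let $r'=\lfloor(r+t)/2\rfloor$. By (a), replacing $\Phi_{t,r}$ with $\Phi_{r',r}$ changes the covariance by at most $C\theta^{r'-r}$. The latter matrix is known before round $r'$, so (b) bounds its covariance with $\pi_t$ by $C\theta^{t-r'}$. Replacing $\theta$ with $\sqrt\theta$ finishes the proof. ∎

### B. Proof of Lemma 2

Let $\Pi_{j,t}$ and $\Phi^{jk}_{t,r}$ be the $d\times d$ diagonal matrices that multiply packet $l$ by $\pi_t^l[j]$ and $\Phi^l_{t,r}[j,k]$, respectively. Put $E_{j,t}=\Pi_{j,t}-\bar\pi_jI$ and $z_t=\sum_j\Pi_{j,t}x_{j,t}$. Lemma 1 and (1) give the pathwise identities
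$$z_{t+1}=z_t-\gamma\sum_j\Pi_{j,t}g_{j,t}, \tag{6}$$
$$x_{j,t}=\sum_k\Phi^{jk}_{t,s}x_{k,s}-\gamma\sum_{r=s}^{t-1}\sum_k\Phi_{t,r}^{jk}g_{k,r}. \tag{7}$$
The vector $z_t$ depends on future losses, so we compare it with an earlier average model.

*Step 1: a short window.* Let $n=\lceil4\log(1/\gamma)/\log(1/\theta)\rceil$ and $\eta=\gamma n$. Then $\theta^{n/2}\le\gamma^2$, and $\eta^3=o(\gamma^2)$ as $\gamma\to0$. Fix $t\ge n$ and put
$$s=t-n,\qquad u=\bar x_s,\qquad G=G(u),\qquad D=\delta_s+\eta G .$$
Let $\Lambda$ be the maximum of $(\sum_j\|x_{j,r}-u\|^2)^{1/2}$ over $s\le r\le t$. A stochastic matrix has norm at most $\sqrt N$, so (7) gives $\Lambda\le\sqrt N(D+2\eta\Lambda)$. For small $\eta$ it follows that
$$\|x_{j,r}-u\|+\|g_{j,r}-H_ju\|+\|z_t-u\|\le CD\qquad(s\le r\le t). \tag{8}$$
The same argument gives $\|X_r\|\le C\|X_0\|$ for $r\le n$. Applying $I-J$ to (7), and using (8) and Lemma 1(a) in each packet, we also get
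$$\mathbb E_s\delta_t^2\le\tfrac14\delta_s^2+C\eta^2G^2 . \tag{9}$$

*Step 2: the correlation term.* The packets are independent given the past. Computing block by block therefore gives
$$\mathbb E_s[E_{j,t}H_j\Phi_{t,r}^{jk}]=\mathbb E_s[E_{j,t}]\,H_j\,\mathbb E_s[\Phi^{jk}_{t,r}]+Z\,\mathcal D(H_j),$$
where $Z$ multiplies packet $l$ by $\mathrm{Cov}_s(\pi_t^l[j],\Phi^l_{t,r}[j,k])$.

By Lemma 1(b), $\|\mathbb E_sE_{j,t}\|\le C\gamma^2$. Each conditional covariance is within $C\gamma^2$ of the term $m=t-r$ of (2). This follows from Lemma 1(b) if $r-s\ge n/2$. Otherwise both quantities are $O(\gamma^2)$ by Lemma 1(c). The terms of (2) with $m\ge n$ also sum to $O(\gamma^2)$ in absolute value.

By (7) and (8),
$$x_{j,t}=u+\sum_k\Phi^{jk}_{t,s}(x_{k,s}-u)-\gamma\sum_{r=s}^{t-1}\sum_k\Phi_{t,r}^{jk}H_ku+O(\eta D).$$
Since $\gamma^2(G+\delta_s)\le\eta D$, these estimates yield
$$\mathbb E_s[E_{j,t}H_jx_{j,t}]=-\gamma\sum_k\Sigma_{jk}\mathcal D(H_j)H_ku+O(\eta D). \tag{10}$$

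*Step 3: one round.* By (8) and $G\le D/\eta$,
$$\langle z_t,\Pi_{j,t}g_{j,t}\rangle=\bar\pi_j\langle u,H_ju\rangle+\langle u,E_{j,t}H_jx_{j,t}\rangle+O(D^2/\eta).$$
Here we used $|\langle H_j^*u,x_{j,t}-u\rangle|\le CGD$. We also have $\gamma^2\|g_t\|^2\le C\gamma D^2/\eta$ and $\eta D\|u\|\le D^2/\eta+\eta^3\|u\|^2$. Squaring (6) and using (10) gives
$$\mathbb E_s\|z_{t+1}\|^2\le\mathbb E_s\|z_t\|^2-2\gamma\,\mathrm{Re}\langle u,Mu\rangle+C\gamma\big(D^2/\eta+\eta^3\|u\|^2\big).$$
Now apply (5) and the bound $\big|\|u\|^2-\|z_t\|^2\big|\le\eta\|z_t\|^2+CD^2/\eta$. With
$$a_t=\mathbb E\|z_t\|^2,\qquad\varrho=1-2\gamma\beta+C\gamma(\eta|\beta|+\eta^3),$$
we obtain, for a constant $C_1\ge1$,
$$a_{t+1}\le\varrho a_t+\frac{C_1}n\mathbb E\delta_s^2-\gamma(2\epsilon-C_1\eta)\,\mathbb EG^2 . \tag{11}$$

*Step 4: a Lyapunov function.* For small $\gamma$ we have $\varrho^n\in[\frac12,2]$. Define
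$$V_t=a_t+\frac{4C_1}n\sum_{r=t-n}^{t-1}\varrho^{t-1-r}\,\mathbb E\delta_r^2 .$$
By (9) and (11),
$$V_{t+1}-\varrho V_t\le-\gamma(2\epsilon-C\eta)\,\mathbb EG^2\le0 .$$
Moreover, $V_n\le C\|X_0\|^2$ and
$$\mathbb E\|X_t\|^2\le C(a_t+\mathbb E\delta_t^2)\le C(V_t+nV_{t+1}).$$
Hence $\mathbb E\|X_t\|^2\le Cn\varrho^t\|X_0\|^2$. The claim follows because $\eta\to0$ and $\eta^3=o(\gamma^2)$. ∎

### C. Proof of Lemma 3

We use two standard facts.

- *Harmonic measure* [19]. Let $\mathcal I=[1-\epsilon,1]$, and let $\nu$ be the harmonic measure of $\{|\xi|<2\}\setminus\mathcal I$ seen from $0$. It is a probability measure on $\{|\xi|=2\}\cup\mathcal I$ with $\nu(\mathcal I)>0$. Every entire function $F$ satisfies $\log|F(0)|\le\int\log|F|\,d\nu$.
- *The multiplicative ergodic theorem* [20]. Let $X_t$ be obtained from $X_0$ by a stationary ergodic sequence of bounded matrices, not necessarily invertible. Almost surely, $\lim_t t^{-1}\log\|X_t\|$ exists in $[-\infty,\infty)$ for all $X_0$. Its largest value is deterministic and is attained outside a proper subspace.

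Take $\iota=\epsilon^2\nu(\mathcal I)/80$. Constants in this proof may also depend on $\epsilon$ and the $H_k^0$.

*Step 1: a complex family.* For $\xi\in\mathbb C$, define
$$H_k(\xi)=(I+\xi\gamma\,yv_k^T)\,H_k^0\,(I+\xi\gamma\,v_ky^T)+\xi(1-\epsilon)\Gamma\gamma^2I .$$
For $\xi\in\mathcal I$ and small $\gamma$, these matrices are real symmetric with the required spectrum.

Let $|\xi|\le2$. Write $u=ay+u'$ with $u'\perp y$, and put $\Delta=\|u'\|+\gamma|a|$. Then
$$H_k(\xi)u=H_k^0(u'+\xi\gamma av_k)+O(\gamma\Delta).$$
Since $H_k(\xi)^*=H_k(\bar\xi)$, we have $G(u)\le C\Delta$. The two parts of (4) give
$$\sum_k\bar\pi_k\langle u,H_k(\xi)u\rangle=\sum_k\bar\pi_k\langle u',H_k^0u'\rangle+2\xi\gamma\,\mathrm{Re}(\bar a\,e^Tu')+\gamma^2\Gamma\big(\xi^2|a|^2+\xi(1-\epsilon)\|u\|^2\big),$$
$$\gamma\sum_{j,k}\Sigma_{jk}\langle u,\mathcal D(H_j(\xi))H_k(\xi)u\rangle=2\gamma\,\bar a\,e^Tu'+2\xi\gamma^2\Gamma|a|^2+O(\gamma\Delta^2).$$
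The second identity uses $u^*\mathcal D(H_j(\xi))=\bar a\,y^T\mathcal D(H_j^0)+O(\Delta)$ and the definition of $v_k$.

The terms containing $e$ have total modulus at most
$$6\gamma|a|\|e\|\|u'\|\le\tfrac h2\|u'\|^2+18\iota\Gamma\gamma^2|a|^2 .$$
With $\psi(\xi)=\Gamma\xi(1+\epsilon-\xi)$, we conclude that
$$\mathrm{Re}\langle u,Mu\rangle\ge-\gamma^2\big(\mathrm{Re}\,\psi(\xi)+18\iota\Gamma\big)\|u\|^2+\tfrac h2\|u'\|^2-C\gamma\Delta^2 .$$
Also $\frac h2\|u'\|^2+\iota\Gamma\gamma^2\|u\|^2\ge c\Delta^2$. So for small $\gamma$, condition (5) holds with $\beta=-\gamma^2(\mathrm{Re}\,\psi(\xi)+19\iota\Gamma)$ and with any sufficiently small tolerance, independent of $\gamma$ and $\xi$.

Let $X_t(\xi)$ be the run from $x_0=y$. Taking the tolerance small enough, Lemma 2 gives
$$\mathbb E\|X_t(\xi)\|^2\le C_\gamma\exp\big\{2\gamma^3t\,(\mathrm{Re}\,\psi(\xi)+20\iota\Gamma)\big\}\qquad(|\xi|\le2), \tag{12}$$
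where $C_\gamma$ does not depend on $t$ or $\xi$.

*Step 2: the upper bound is nearly attained.* For each loss pattern, the function
$$F_t(\xi)=y^Tx_{1,t}(\xi)\,\exp\{-\gamma^3t\,\psi(\xi)\}$$
is entire. At $\xi=0$ all devices remain at $y$, so $F_t(0)=1$. Hence
$$Y_t(\xi)=\frac{\log|F_t(\xi)|}{\gamma^3t}-20\iota\Gamma\qquad\text{satisfies}\qquad\int Y_t\,d\nu\ge-20\iota\Gamma .$$
By (12), $\mathbb E\exp(2\gamma^3tY_t)\le C_\gamma$. Thus the positive part satisfies $\mathbb EY_t^+\to0$ uniformly in $|\xi|\le2$. Fatou's lemma, applied to the negative part, gives
$$\int\mathbb E\Big[\liminf_tY_t^-\Big]\,d\nu\le20\iota\Gamma .$$
So some deterministic $\xi\in\mathcal I$ has
$$\mathbb E\Big[\liminf_tY_t^-(\xi)\Big]\le\frac{20\iota\Gamma}{\nu(\mathcal I)}=\frac{\epsilon^2\Gamma}4 .$$
By Markov's inequality, $\liminf_tY_t^-(\xi)<\epsilon\Gamma/4$ with probability at least $1-\epsilon$. Since $\psi\ge\epsilon\Gamma/2$ on $\mathcal I$, this event implies
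$$\limsup_t\frac1t\log\|X_t(\xi)\|\ge\frac{\epsilon\Gamma\gamma^3}4 .$$
By the multiplicative ergodic theorem, the upper limit is a limit and the top exponent is positive. Fubini's theorem then gives the statement about almost every $X_0$. ∎

### D. Proof of Theorem 1

*Part (a).* Rescale so that $L=1$. For real $u$, put
$$H_k'=H_k-\mu I,\qquad Q=\sum_k\bar\pi_k\langle u,H_k'u\rangle,\qquad U_j=2\mathcal D(H_j)-I .$$
Then $\sum_k\bar\pi_k\|H_k'u\|^2\le Q$. Each $U_j$ is block diagonal with norm at most one. Applying (3) in each packet gives
$$\sum_k\frac1{\bar\pi_k}\Big\|\sum_j\Sigma_{jk}U_ju\Big\|^2\le S_b^2\|u\|^2 .$$
The rows of $\Sigma$ sum to zero, so the last factor $H_k$ in (4) may be replaced by $H_k'$. By Cauchy–Schwarz,
$$\langle u,Mu\rangle\ge\mu\|u\|^2+(1-C\gamma)Q-\tfrac12\gamma S_b\|u\|\sqrt Q .$$
The hypothesis is $\frac12\gamma S_b\le2(1-\varepsilon)\sqrt\mu$. So the last term has modulus at most $(1-\varepsilon)(\mu\|u\|^2+Q)$. Also $G(u)^2\le C(\mu\|u\|^2+Q)$.

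For large $\chi_0$ the learning rate is small. Condition (5) then holds with $\beta=\varepsilon\mu/2$ and any sufficiently small tolerance $\epsilon$. Since $\gamma^2\le16\mu/S_b^2$, we can choose $\epsilon$ independently of $\mu$ and $\gamma$ so that $\epsilon(\beta+\gamma^2)\le\beta/2$. Lemma 2 proves (a).

*Rescaling for (b) and (c).* If $\gamma L>2$, take $H_k=LI$. Otherwise, suppose that Lemma 3 applies for all learning rates up to $\gamma_1$. Use it with
$$\gamma'=\min\{\gamma L/(1+\epsilon),\,\gamma_1\},$$
and multiply the resulting matrices by $\gamma'/\gamma$. With learning rate $\gamma$, they generate the same recursion.

Their spectra lie in $[\mu,L]$ provided that $(1-\epsilon)^2\Gamma\gamma'^3\ge\gamma L/\chi$. If $\gamma'=\gamma_1$, this holds for large $\chi_0$. Otherwise it is equivalent to
$$(\gamma L)^2\chi\ge\frac{(1+\epsilon)^3}{(1-\epsilon)^2\,\Gamma}. \tag{13}$$
Unused parameters are left uncoupled, with curvature $\mu$. It remains to choose the $H_k^0$.

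*Part (b).* By convexity, (3) is attained at unit vectors $u_j$. Fix a unit vector $y_0\in\mathbb R^b$. Let $U_j$ be a symmetric orthogonal $b\times b$ matrix with $U_jy_0=u_j$, namely a reflection or the identity.

Take $K$ even. Put $s_l=1$ on half of the packets and $s_l=-1$ on the rest, and define
$$y=K^{-1/2}(y_0,\dots,y_0),\qquad B_j=\mathrm{blockdiag}_l\Big(\tfrac12\big(I+(1-\epsilon)s_lU_j\big)\Big).$$
Let $\mathcal V$ be the space of vectors whose packets are equal within each half. Both $\mathcal V$ and $\mathcal V^\perp$ are invariant under $B_j$. Define $H_j^0$ to be $I-yy^T$ on $\mathcal V$ and $B_j$ on $\mathcal V^\perp$. We may take $h=\epsilon/2$.

The diagonal blocks of $H_j^0$ are equal within each half. Therefore $v_k\in\mathcal V\cap y^\perp$ and $H_k^0v_k=v_k$. Since the rows of $\Sigma$ sum to zero, $e=\sum_k\bar\pi_kv_k=0$.

The matrix $H_j^0-B_j$ has norm at most one and vanishes on $\mathcal V^\perp$. Its diagonal blocks thus have norm at most $2/K$. Consequently,
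$$v_k=\frac{1-\epsilon}{4\bar\pi_k\sqrt K}\Big(s_l\sum_j\Sigma_{jk}u_j\Big)_{l=1}^K+O(1/K),\qquad\Gamma=\frac{(1-\epsilon)^2S_b^2}{16}+O(1/K).$$
Choose $\epsilon\le\varepsilon$ small and then $K$ large. The hypothesis of (b) then implies (13).

*Part (c).* Use one parameter from each of two packets, which is the case $K=2$, $b=1$. Let
$$y=(2,1)/\sqrt5,\qquad y'=(-1,2)/\sqrt5,\qquad H_j^0=h_j\,y'y'^T .$$
Since $y'^T\mathcal D(y'y'^T)y=6/25$, we have
$$v_k=\alpha_ky',\qquad\alpha_k=\frac3{25\bar\pi_k}\sum_j\Sigma_{jk}h_j,\qquad\sum_k\bar\pi_k\alpha_k=0 .$$
Because $\Sigma\ne0$, for any $h\in(0,1)$ we can choose $h_j\in[h,1]$ so that $\alpha\ne0$. Then $\Gamma\ge h\sum_k\bar\pi_k\alpha_k^2>0$, and
$$\|e\|^2=\Big(\sum_k\bar\pi_k(h_k-1)\alpha_k\Big)^2\le\frac{(1-h)^2}h\,\Gamma .$$
For $h$ close to one, Lemma 3 applies with $\epsilon=\varepsilon/2$. Inequality (13) defines $C_0$. ∎

### E. Proof of Theorem 2

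Rescale and translate so that $L=1$ and $x^*=0$. Put $\tau^2=\sigma^2+\zeta^2$. Identities (6) and (7) still hold, and we keep the notation $a_t=\mathbb E\|z_t\|^2$. In this proof, let
$$G(u)^2=\sum_j\|\nabla f_j(u)\|^2,\qquad Q_t=\mathbb E\sum_j\bar\pi_j\langle\bar x_t,\nabla f_j(\bar x_t)\rangle .$$
Since $\sum_j\bar\pi_j\nabla f_j(0)=0$, strong convexity and cocoercivity give
$$\mu\,\mathbb E\|\bar x_t\|^2\le Q_t,\qquad\mathbb EG(\bar x_t)^2\le C(Q_t+\tau^2). \tag{14}$$
Let $\Delta_t=\delta_t+\gamma\|g_t\|$. Then $\|z_t-\bar x_t\|\le\delta_t$ and $\|\bar x_{t+1}-\bar x_t\|\le C\Delta_t$. Put
$$\mathcal E_t=\mathbb E\big[\Delta_t\big(\|\bar x_t\|+G(\bar x_t)\big)+\Delta_t^2/\gamma\big],\qquad\Psi_t(u)=\sum_j\langle u,E_{j,t}\nabla f_j(u)\rangle .$$
The mini-batches are independent of the channel, so squaring (6) gives
$$a_{t+1}\le a_t-2\gamma Q_t-2\gamma\,\mathbb E\Psi_t(\bar x_t)+C\gamma\mathcal E_t .$$

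By stationarity, $\mathbb E\Psi_t(x_0)=0$. Write $\Psi_t(\bar x_t)-\Psi_t(x_0)$ as the sum over $r<t$ of $\Psi_t(\bar x_{r+1})-\Psi_t(\bar x_r)$. Inside the expectation of the $r$-th term, $E_{j,t}$ may be replaced by $\mathbb E_{r+1}E_{j,t}$, which has norm at most $C\theta^{t-r}$. By smoothness, that term contributes at most $C\theta^{t-r}\mathcal E_r$ in modulus.

Let $\varrho=1-\gamma\mu/4$. Using $\mu a_t\le2Q_t+2\mathbb E\delta_t^2$, we get
$$a_{t+1}\le\varrho a_t-\tfrac32\gamma Q_t+C\gamma\sum_{r\le t}\theta^{t-r}\mathcal E_r .$$
Fix $T$, and write $[q]=\sum_{t<T}\varrho^{T-1-t}q_t$ for a nonnegative sequence $q$. For small $c$ we have $\varrho\ge\sqrt\theta$. Convolution with $(\theta^m)_{m\ge0}$ then increases $[q]$ by at most a constant factor. Hence
$$a_T+\tfrac32\gamma[Q]\le\varrho^Ta_0+C_2\gamma[\mathcal E]. \tag{15}$$

By (7), Lemma 1(a) and Minkowski's inequality,
$$\mathbb E\delta_t^2\le C\gamma^2\sum_{r<t}\theta^{t-r}\,\mathbb E\|g_r\|^2 .$$
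By (14), $\mathbb E\|g_r\|^2\le C(Q_r+\tau^2+\mathbb E\delta_r^2)$. For small $\gamma$, these two bounds imply
$$[\mathbb E\Delta^2]+\mathbb E\delta_T^2\le C\gamma^2[Q+\tau^2]. \tag{16}$$
Cauchy–Schwarz, (14) and (16) now give
$$C_2[\mathcal E]\le C\gamma\sqrt{[Q+\tau^2]\,[Q]/\mu}+C\gamma[Q+\tau^2]\le\tfrac14[Q]+C\Big(\gamma+\frac{\gamma^2}\mu\Big)[Q+\tau^2].$$
When $\gamma\le c\sqrt\mu$, the last coefficient is at most $\frac14$. Since $[\tau^2]\le4\tau^2/(\gamma\mu)$, inequality (15) becomes
$$a_T+\gamma[Q]\le\varrho^Ta_0+C\Big(\frac\gamma\mu+\frac{\gamma^2}{\mu^2}\Big)\tau^2 .$$
Combine this with (16) and $\mathbb E\|X_T\|^2\le C(a_T+\mathbb E\delta_T^2)$. ∎

### F. Proofs of Theorem 3 and the Corollary

If $K=1$ or rotation is used, condition on the whole loss pattern. In all three cases, $A_t^l$ is then independent of $(X_t,g_t)$, and its mean $\bar A_t$ does not depend on $l$. Jensen's inequality in each packet gives
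$$\mathbb E\|x_{i,t+1}-x^*\|^2\le\sum_j\bar A_t[i,j]\;\mathbb E\|x_{j,t}-\gamma g_{j,t}-x^*\|^2 .$$
For $\gamma\le2/(L+\mu)$, the map $x\mapsto x-\gamma\nabla f_j(x)$ is $(1-\gamma\mu)$-Lipschitz and moves $x^*$ by at most $\gamma\zeta$. By convexity of the square, each expectation on the right is at most
$$(1-\gamma\mu)\,\mathbb E\|x_{j,t}-x^*\|^2+\gamma\zeta^2/\mu+\gamma^2\sigma^2 .$$
Taking maxima and iterating proves Theorem 3.

Theorems 2 and 3 show that the rates in the Corollary are attained. Conversely, convergence on all problems forces $\gamma\le2/L$. If $\Sigma\ne0$ and $K\ge2$, it forces $\gamma\le C_0/(L\sqrt\chi)$ by Theorem 1(c). On the losses $f_i(x)=\frac\mu2\|x\|^2$, the squared error contracts by exactly $(1-\gamma\mu)^2$ per round. ∎

### G. Proof of Proposition 1

Let $Q$ and $\varphi$ be the transition kernel and stationary law of the link states of one slot. This chain is reversible. On pairs consisting of a device and a link state, define
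$$T\big((j,\omega),(k,\omega')\big)=Q(\omega,\omega')\,A(\omega')[j,k].$$
This kernel is polynomial in $\lambda$, and it is irreducible and aperiodic for $0\le\lambda<1$. By $\pi_{-1}^T=\pi_0^TA_{-1}$ and the Markov property, its stationary law is
$$\vartheta(j,\omega)=\mathbb E\big[\pi_0[j]\,\mathbf 1\{\omega_0=\omega\}\big].$$

Let $\upsilon_j$ be the signed measure supported on device $j$ with values $\vartheta(j,\omega)-\bar\pi_j\varphi(\omega)$. It has total mass zero. The $m$-th term of (2) is the mass that $\upsilon_jT^m$ gives to device $k$. So row $j$ of $\Sigma$ is the device marginal of
$$\upsilon_jT\,(I-T+\mathbf 1\vartheta)^{-1}.$$
In particular, $\Sigma$ is a rational function of $\lambda$ with no poles in $[0,1)$.

At $\lambda=0$ we have $\upsilon_j(j,\omega)=\varphi(\omega)c_j(\omega)$, where
$$c_j=\frac1N\sum_{k\ne j}\big(A[k,j]-A[j,k]\big).$$
This function is linear in the centred link indicators, so $Q$ multiplies $\varphi c_j$ by $\lambda$. On measures of mass zero, $Q$ has norm $O(\lambda)$. Therefore
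$$(\upsilon_jT)(k,\omega')=\lambda\,\varphi(\omega')\,c_j(\omega')\,A(\omega')[j,k]+O(\lambda^2).$$
Independence of the links gives $\mathbb E\big[c_jA[j,k]\big]=R_{jk}/N$. At $\lambda=0$, the kernel $T$ acts on device marginals as $\overline W$. Summing the geometric series proves the expansion.

A lossy link with positive weight makes $R\neq0$. The rows of $R$ are orthogonal to $\mathbf 1$, so $R(I-\overline W)^+\ne0$. Some entry of $\Sigma$ is thus a nonzero rational function, and it has finitely many zeros. ∎

### H. Proof of Proposition 2

Put
$$\alpha_t=1-\tfrac12(m_{1\to2,t}+m_{2\to1,t}),\qquad\beta_t=\tfrac12(m_{1\to2,t}-m_{2\to1,t}).$$
Multiplying a probability row vector by $A_t$ changes the difference $q$ of its entries to $\alpha_tq+\beta_t$. In particular, $q_t=\pi_t[1]-\pi_t[2]$ satisfies $q_t=\alpha_tq_{t+1}+\beta_t$.

Exchanging the devices fixes $\alpha$ and reverses the signs of $\beta$ and $q$. Hence $\mathbb E[q_0\mid\omega_0]=a\beta_0$ for a constant $a$. Since $\alpha_0=\frac12$ whenever $\beta_0\ne0$, we get $a=1+\lambda a/2$, so $a=2/(2-\lambda)$.

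The entries in the first row of $\Phi_{0,-m}$ differ by
$$\alpha_{-1}\cdots\alpha_{-m}+\sum_{s=1}^m\beta_{-s}\,\alpha_{-s-1}\cdots\alpha_{-m}.$$
The first product is uncorrelated with $q_0$ by symmetry. Let $r_k$ be the expectation of $1+\alpha_{-1}+\alpha_{-1}\alpha_{-2}+\cdots$ given that $k$ links are up in round $0$. Using the Markov property, $\mathbb E[q_0\mid\omega_{-s}]=a\lambda^s\beta_{-s}$ and $\mathbb E\beta_0^2=\frac18$, we obtain
$$4\Sigma_{11}=\frac{a\lambda}{1-\lambda}\cdot\frac{r_1}8 .$$
Conditioning on one step gives
$$r_1=1+\frac{1-\lambda^2}4r_0+\frac{1+\lambda^2}4r_1,\qquad r_0=1+\frac{(1+\lambda)^2}4r_0+\frac{1-\lambda^2}4r_1,$$
so $r_1=4(2+\lambda)/(4+\lambda-\lambda^2)$.

Finally, $\bar\pi=(\frac12,\frac12)$ and $\Sigma=2\Sigma_{11}(I-J)$. The maximum in (3) is attained at $u_1=-u_2$, which gives $S_b=4\Sigma_{11}$. ∎
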